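# A Short Proof of the Error Bounds for the Privacy-preserving Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) state that the generalized eigenvalue problem can be solved under $(\epsilon,\delta)$-differential privacy, without a good initial vector, with error $\tilde O(\frac{d\log(1/\delta)}{n^2\epsilon^2})$ in general and $\tilde O(\frac{s\log d\log(1/\delta)}{n^2\epsilon^2})$ for an $s$-sparse solution. We prove both rates by one short argument. The eigenvector, multiplied by a suitable eigengap, has global sensitivity $O(1/n)$ up to sign. It is therefore enough to randomize the sign, add one Gaussian vector, and keep the largest coordinates. Our theorem concerns this algorithm rather than the original one, and it displays the eigengap. We show that both changes are needed: the original algorithm, as printed, is not private, and no private algorithm attains these rates uniformly in the eigengap.

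**Keywords:** Differential Privacy, Generalized Eigenvalue, Output Perturbation

## 1. Introduction

Principal component analysis (PCA), Fisher's discriminant analysis (FDA) and several other methods of dimension reduction are instances of the generalized eigenvalue problem (GEP).

**Definition 1 (GEP)** *Let $A,B\in\mathbb R^{d\times d}$ be symmetric, with $B$ positive definite. If $Av=\lambda Bv$ and $v\ne0$, we call $\lambda$ an eigenvalue and $v$ an eigenvector of the pair $\{A,B\}$. An eigenvector for the largest eigenvalue is called optimal.*

The optimal eigenvectors maximize the Rayleigh quotient $v^\top Av/v^\top Bv$. When $A$ and $B$ are computed from $n$ personal records, we wish to publish such a vector under differential privacy (DP).

The main result of Chen et al. (2025, Theorems 12 and 16) is an $(\epsilon,\delta)$-DP algorithm that needs no good initial vector and whose output $\phi$ satisfies, with probability at least $1-\beta$,

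$$1-\langle\phi^*,\phi\rangle\le O\!\left(\frac{d\log(d/\beta)\log(1/\delta)}{n^2\epsilon^2\xi^2}\right).\tag{1}$$

Here $\phi^*$ is the optimal eigenvector, and $B$ is regularized to $B+\xi I$. Under the assumption that $\phi^*$ is $s$-sparse, their Theorems 13 and 17 give

$$1-\langle\phi^*,\phi\rangle\le\tilde O\!\left(\frac{s\log d\log(1/\delta)}{n^2\epsilon^2}\right).\tag{2}$$

We read the inner product as cosine similarity, with the sign of $\phi^*$ chosen to make it nonnegative.

This result cannot be proved exactly as printed. Their algorithm, DPSR, reveals $\operatorname{tr}B$. The constant in (1) must depend on an eigengap. Finally, (1) must refer to the eigenvector of $\{A,B+\xi I\}$, or else depend on $\lambda_{\min}(B)$. We prove the result with these corrections. Our contributions are the following.

- We give an algorithm with no initial vector that is $(\epsilon,\delta)$-DP on all datasets. It uses one generalized eigendecomposition and one Gaussian vector.
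- We prove (1) and (2) together, with no additional logarithms and no lower bound on $n$. The proof covers the regularized and unregularized problems and every simple eigenvalue. It needs no convergence analysis, composition theorem or random matrix estimate.
- We give counterexamples showing that the three corrections are necessary.

## 2. Related Works

Hu et al. (2023) introduced private GEP. They obtained rates of the form (1) and (2) from a good initial vector, by adding noise to the Rayleigh flow of Tan et al. (2018). Xia et al. (2024) treat sliced inverse regression, also from a good initial value. Chen et al. (2025) run two noisy gradient loops. Their argument composes the privacy losses of all steps, analyzes each loop, combines the two errors, and treats truncation separately. We rely on their main text for this description and have not seen their supplement. Kumar et al. (2026) study private sparse PCA in a different model, with sub-Gaussian records.

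For PCA, Dwork et al. (2014) add noise to the input matrix. This also offers a short route to a dense bound for GEP, given a random matrix estimate and the perturbation theory of definite pairs (Stewart, 1979). One must then keep the noisy pair definite, and (2) calls for a separate sparse solver.

Our closest predecessor is Gonen and Gilad-Bachrach (2018), who add noise to the exact principal component. We take the random sign from them. They calibrate the noise by smooth sensitivity, and their accuracy analysis needs $n\gtrsim d/(\epsilon\cdot\mathrm{gap})$, which excludes $d\gg n$. Another approach first tests privately that the gap is large (Dwork et al., 2014; Khayatian et al., 2025). Multiplying the eigenvector by the gap makes both devices unnecessary.

We do not know an earlier use of this weighting for privacy, but its ingredients are familiar. Replacing an unstable statistic by a globally Lipschitz one is a standard strategy (Kasiviswanathan et al., 2013). Our eigenvector estimate is the residual argument of Davis and Kahan (1970), which we write out. Thresholding a noisy sparse vector is classical (Donoho and Johnstone, 1994), and Ghazi et al. (2024) also exploit sparsity by post-processing the Gaussian mechanism.

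## 3. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, list eigenvalues in decreasing order, and assume $d\ge2$. We use two textbook facts about symmetric matrices (Horn and Johnson, 2013). *Weyl's inequality* says that the $i$-th eigenvalues of $X$ and $Y$ differ by at most $\|X-Y\|$. *Sylvester's law of inertia* says that, for invertible $P$, the matrices $X$ and $P^\top XP$ have the same numbers of positive, zero and negative eigenvalues.

For unit vectors $u,u'$, the squared distance from $u'$ to the line through $u$ is $1-\langle u,u'\rangle^2$. Hence

$$1-|\langle u,u'\rangle|\le\|u'-cu\|^2\qquad\text{for every }c\in\mathbb R.\tag{3}$$

**Definition 2 (Differential Privacy)** *Let $\epsilon>0$ and $0<\delta<1$. Two datasets of size $n$ are neighbors if they differ in one record. An algorithm is $(\epsilon,\delta)$-DP if its outputs $Y,Y'$ on any two neighbors satisfy*

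$$\Pr[Y\in\mathcal O]\le e^\epsilon\Pr[Y'\in\mathcal O]+\delta\qquad\text{for all measurable }\mathcal O.\tag{4}$$

Inequality (4) is preserved when the same data-independent randomized map is applied to $Y$ and $Y'$. This is called post-processing.

**Lemma 3 (Gaussian Mechanism; Bun and Steinke, 2016)** *Let $\|a-a'\|\le\Gamma$ and $z\sim\mathcal N(0,\sigma^2I)$, where $\sigma=\Gamma\sqrt{2(\epsilon+\log(1/\delta))}/\epsilon$. Then $Y=a+z$ and $Y'=a'+z$ satisfy (4).*

Bun and Steinke give the privacy parameter $\rho+2\sqrt{\rho\ell}$, where $\rho=\Gamma^2/(2\sigma^2)$ and $\ell=\log(1/\delta)$. This is at most $\epsilon$, because our $\sigma$ gives $\sqrt\rho\le\sqrt{\epsilon+\ell}-\sqrt\ell$.

**Definition 4 (DP-GEP)** *Each dataset determines a symmetric matrix $A$ and a positive semidefinite matrix $B$. For a known constant $L>0$, the matrices of any two neighbors satisfy*

$$\|A-A'\|\le\Delta,\qquad\|B-B'\|\le\Delta,\qquad\Delta=L/n.$$

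*Given $\xi\ge0$, the task is to estimate privately an eigenvector of $\{A,M\}$, where $M=B+\xi I$.*

In PCA, $A$ is the sample covariance and $B=I$. In FDA, $A$ and $B$ are the between-class and within-class covariances. All covariances are normalized by $1/n$.

**Lemma 5** *For records with $\|x_i\|\le1$, PCA and FDA satisfy Definition 4 with $L=8$.*

**Proof** Adding a point $x$ to $m$ points with mean $\bar x$ increases their scatter matrix $\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ by $\frac m{m+1}(x-\bar x)(x-\bar x)^\top$, or by $0$ if $m=0$. This increment lies between $0$ and $4I$. Two neighbors arise by adding one record to a common dataset. So their total covariances differ by at most $4/n$ in norm, and so do their within-class covariances. The between-class covariance is the difference of these two. ∎

Fix an index $j$; the optimal eigenvector corresponds to $j=1$. Put $\mu=\lambda_{\min}(M)\ge\xi$. If $\mu>0$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\{A,M\}$, which are those of $M^{-1/2}AM^{-1/2}$. Let $\phi^*$ be a unit eigenvector of the pair for $\lambda_j$. Define the *relative eigengap*

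$$\gamma=\min_{i\ne j}r(\lambda_i,\lambda_j),\qquad\text{where}\quad r(x,y)=\frac{|x-y|}{1+|x|+|y|}\le1.$$

For PCA with $\xi=0$, this is within a factor of two of the usual eigengap.

## 4. Method

An eigenvector is unstable only when $\mu\gamma$ is small. We therefore work with the weighted eigenvector

$$f=\mu\gamma\,\phi^*,$$

and set $f=0$ when $\mu=0$. Since $\gamma=0$ at a multiple eigenvalue, every dataset determines $f$ up to sign.

> **Algorithm 1** Private weighted eigenvector
>
> **Input:** $A,B$, regularization $\xi\ge0$, privacy parameters $\epsilon,\delta$, sparsity $1\le s\le d$ (take $s=d$ in the dense case).
>
> 1. Compute $f$, with either sign.
> 2. Independently draw a uniform sign $\omega\in\{-1,1\}$ and $z\sim\mathcal N(0,\sigma^2I)$, where $\sigma=7\Delta\sqrt{2(\epsilon+\log(1/\delta))}/\epsilon$.
> 3. Set $y=\omega(f+z)$.
> 4. Obtain $\hat y$ by keeping the $s$ coordinates of $y$ of largest magnitude and setting the others to zero.
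> 5. **Return** $\phi=\hat y/\|\hat y\|$.

The last step is defined with probability one. The main point is the following sensitivity bound, which assumes nothing about the spectrum.

**Theorem 6** *For any two neighbors, $\min\{\|f-f'\|,\|f+f'\|\}\le7\Delta$.*

**Proof** Primes refer to the second dataset. Weyl's inequality gives $|\mu-\mu'|\le\Delta$. If $\mu$ or $\mu'$ is zero, then one of $f,f'$ is zero and the other has norm at most $\Delta$. So assume that both are positive. For every real $t$,

$$\|(A-tM)-(A'-tM')\|\le(1+|t|)\Delta.\tag{5}$$

*The gaps.* Take $t=\lambda_i'$. The $i$-th eigenvalue of $M^{-1/2}(A-tM)M^{-1/2}$ is $\lambda_i-\lambda_i'$. The $i$-th eigenvalue of $M^{-1/2}(A'-tM')M^{-1/2}$ is zero by Sylvester's law, since this matrix is congruent to $M'^{-1/2}A'M'^{-1/2}-tI$. By Weyl's inequality and (5),

$$|\lambda_i-\lambda_i'|\le(1+|\lambda_i'|)\Delta/\mu.$$

For any real $x$, let $p/q$ and $p'/q'$ be the fractions defining $r(\lambda_i,x)$ and $r(\lambda_i',x)$. Since $p/q\le1$,

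$$|r(\lambda_i,x)-r(\lambda_i',x)|=\frac{|(p-p')+(p/q)(q'-q)|}{q'}\le\frac{2|\lambda_i-\lambda_i'|}{1+|\lambda_i'|}\le\frac{2\Delta}\mu.$$

As $r$ is symmetric, the mixed gap $g=\min_{i\ne j}r(\lambda_i,\lambda_j')$ therefore satisfies

$$\mu|\gamma-g|\le2\Delta,\qquad\mu|g-\gamma'|\le2\Delta.\tag{6}$$

*The directions.* Let $u,u'$ be the two unit eigenvectors, with signs chosen so that $\langle u,u'\rangle\ge0$. Take an eigenbasis $v_1,\dots,v_d$ of $\{A,M\}$ such that the vectors $M^{1/2}v_i$ are orthonormal and $v_j$ is parallel to $u$. Write $u'=\sum_ic_iv_i$ and $w=u'-c_jv_j$, and put $t=\lambda_j'$. For $i\ne j$ we have $g(1+|t|)\le|\lambda_i-t|$. Thus

$$\mu g^2\|w\|^2\le g^2w^\top Mw=g^2\sum_{i\ne j}c_i^2\le\sum_i\frac{(\lambda_i-t)^2c_i^2}{(1+|t|)^2}=\frac{\|M^{-1/2}(A-tM)u'\|^2}{(1+|t|)^2}\le\frac{\Delta^2}\mu.$$

The last step uses (5) and $(A'-tM')u'=0$. By (3), $\|u-u'\|^2=2(1-\langle u,u'\rangle)\le2\|w\|^2$. Hence

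$$\mu g\|u-u'\|\le\sqrt2\,\Delta.\tag{7}$$

*Conclusion.* We have

$$\mu\gamma u-\mu'\gamma'u'=\mu(\gamma-g)u+\mu g(u-u')+\mu(g-\gamma')u'+(\mu-\mu')\gamma'u'.$$

By (6), (7) and $\gamma'\le1$, the norm of this vector is at most $(2+\sqrt2+2+1)\Delta<7\Delta$. ∎

**Theorem 7** *Algorithm 1 is $(\epsilon,\delta)$-DP for every $\xi\ge0$ and every $s$.*

**Proof** Since $\omega$ and $z$ are symmetric, the law of $y$ does not depend on the sign of $f$. Given two neighbors, we may therefore choose the signs so that $\|f-f'\|\le7\Delta$. By Lemma 3, $f+z$ and $f'+z$ satisfy (4). Multiplying by $\omega$, truncating and normalizing are post-processing. ∎

## 5. Error Estimation

One estimate serves for both low and high dimensions, because every vector is $d$-sparse.

**Theorem 8** *Suppose that $\mu>0$, that $\lambda_j$ is simple, and that $\phi^*$ has at most $s$ nonzero coordinates. For every $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm 1 satisfies*

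$$1-|\langle\phi^*,\phi\rangle|\le\frac{980L^2}{\gamma^2}\cdot\frac{s\log(2d/\beta)\,(\epsilon+\log(1/\delta))}{n^2\epsilon^2\mu^2}.$$

**Proof** The left side does not depend on $\omega$, so take $\omega=1$. Put $\tau=\sigma\sqrt{2\log(2d/\beta)}$. By the Gaussian tail bound and a union bound, with probability at least $1-\beta$ we have $|z_i|\le\tau$ for all $i$. Assume that this event occurs.

Each of the $s$ kept coordinates has error $|\hat y_i-f_i|\le\tau$. Suppose that a coordinate $i$ with $f_i\ne0$ is discarded. Since $f$ is $s$-sparse, some coordinate $k$ with $f_k=0$ is kept, and so

$$|f_i|\le|y_i|+\tau\le|y_k|+\tau\le2\tau.$$

There are at most $s$ such indices $i$, and the remaining coordinates have no error. Hence $\|\hat y-f\|^2\le5s\tau^2$. By (3),

$$1-|\langle\phi^*,\phi\rangle|\le\Big\|\phi^*-\frac{\hat y}{\mu\gamma}\Big\|^2\le\frac{5s\tau^2}{\mu^2\gamma^2}.$$

Substituting $\tau$, $\sigma$ and $\Delta=L/n$ gives the claim. ∎

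**Corollary 9** *Let $\epsilon=O(\log(1/\delta))$, as holds when $\epsilon\le1$ and $\delta\le1/2$. Suppose that the largest eigenvalue of the pair in question is simple.*

*(a) For $\xi>0$ and the pair $\{A,B+\xi I\}$, Algorithm 1 with $s=d$ satisfies (1). The hidden constant is an absolute constant times $L^2/\gamma^2$.*

*(b) If $\phi^*$ is $s$-sparse, Algorithm 1 with that $s$ satisfies the same bound with $s\log(d/\beta)$ in place of $d\log(d/\beta)$. This gives (2).*

*(c) For the pair $\{A,B\}$ with $B$ positive definite, Algorithm 1 with $\xi=0$ satisfies both bounds with $\lambda_{\min}(B)$ in place of $\xi$.*

**Proof** Apply Theorem 8 with $j=1$ and $\mu=\lambda_{\min}(B)+\xi$. ∎

The algorithm needs no prior bound on $\gamma$ or $\lambda_{\min}(B)$, and it remains private on datasets where they vanish. No relation between $n$ and $d$ is assumed.

## 6. Comparisons

We now justify the differences between Corollary 9 and the printed statement. Nothing above depends on this section, and its proofs are in the Supplementary Material.

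DPSR (Chen et al., 2025, Algorithm 2) performs $m$ steps of the form

$$V\leftarrow\operatorname{Orthonormalize}\big((I+2\eta B)V+\text{noise}\big)$$

on a $d\times d$ matrix $V$. It then sets $\Lambda=\operatorname{diag}(V^\top BV)$, without noise, and $P=V(\Lambda+\xi I)^{-1/2}$. Another $m$ steps, with $P^\top AP$ in place of $B$, produce an orthogonal matrix $V'$. The output is $W=PV'$. With the other parameters fixed, the Gaussian noise has standard deviation $O(1/n)$.

**Proposition 10** *Consider DPSR for FDA, with any $\xi>0$.*

*(a) It is not $(\epsilon,\delta)$-DP for any $\epsilon$ and any $\delta<1$.*

*(b) There are a fixed symmetric-definite pair $\{A,B\}$ with distinct eigenvalues and fixed initial matrices for which the following holds. As $n\to\infty$ with $m,\epsilon,\delta$ fixed, the error of every output column, relative to the optimal eigenvector of $\{A,B\}$, converges in probability to a positive constant.*

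The next proposition shows that no other private algorithm avoids the factor $\gamma^{-2}$, or a dependence on $\lambda_{\min}(B)$ in the unregularized problem. Gap-dependent lower bounds for private PCA go back to Chaudhuri et al. (2013).

**Proposition 11** *Let $d=2$, $j=1$ and $\xi=0$. Each item below describes two neighbors. On one of them, any given $(\epsilon,\delta)$-DP algorithm has the stated error with probability at least $(1-\delta)/(1+e^\epsilon)$.*

*(a) For $n\ge2$ and each integer $0\le k\le(n-1)/2$, there are PCA neighbors with a common gap $\gamma=\Theta((k+1)/n)$ and error at least $1/(128n^2\gamma^2)$.*

*(b) For each $n$ divisible by $8$, there are FDA neighbors, both with $B$ positive definite and $\gamma\ge1/3$, and error at least $1/8$.*

With $k=0$, the error in (a) is bounded away from zero for all $n$. Regularization does not change the eigenvectors in PCA, so this also rules out a gap-independent constant in (1) when $\xi>0$.

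## 7. Conclusions

The privacy guarantee and both error rates follow from the stability of $\mu\gamma\phi^*$ up to sign. This establishes the result of Chen et al. (2025) in the corrected form of Theorem 7 and Corollary 9. We make no claim about the accuracy of DPSR itself for the regularized eigenvector.

Our analysis assumes exact arithmetic. Like the original, the sparse bound assumes that the eigenvector itself is sparse. Maximizing the Rayleigh quotient over sparse vectors when the eigenvector is dense is a different problem, which we do not address.

## Supplementary Material

Both proofs use the following FDA dataset $\mathcal E_n$, for $n$ divisible by $8$. Let $a=(1/4,1/4)^\top$. One class consists of the points $a+b$ and the other of the points $-a+b$, where $b\in\{\pm e_1/4,\pm e_2/2\}$. Each point occurs $n/8$ times. Then $A=aa^\top$ and $B=\operatorname{diag}(1/32,1/8)$. The eigenvalues of $\{A,B\}$ are $5/2$ and $0$, and the optimal eigenvector is $B^{-1}a\propto(4,1)^\top$.

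**Proof of Proposition 10** (a) Since $V$ and $V'$ are orthogonal, $(WW^\top)^{-1}=V(\Lambda+\xi I)V^\top$. The trace of this matrix is $\operatorname{tr}B+d\xi$, so the output determines $\operatorname{tr}B$. A dataset of zero vectors has $\operatorname{tr}B=0$. Replacing one record by $e_1$, in a class with at least two records, makes the trace positive. The outputs on these neighbors lie in disjoint sets, which contradicts (4).

(b) Use $\mathcal E_n$. Start the first loop at $I$ and the second at an orthonormal eigenbasis $V_0'$ of $M^{-1/2}AM^{-1/2}$. Without noise, both are fixed points of their loops, up to column signs. By continuity of Gram–Schmidt orthonormalization, $W$ converges in probability to $M^{-1/2}V_0'$, again up to column signs. The columns of this limit are eigenvectors of $\{A,M\}$.

The vector $v=(4,1)^\top$ is not such an eigenvector. Indeed, $Av$ is a nonzero multiple of $(1,1)^\top$, whereas $Mv=(1/8+4\xi,\,1/8+\xi)^\top$. So no limiting column is parallel to $v$. ∎

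**Proof of Proposition 11** Suppose that the optimal lines of two neighbors meet at an angle of at least $2\alpha$. The sets of unit vectors at angle less than $\alpha$ from the two lines are disjoint. Let $p$ be the larger of the two probabilities that the algorithm misses the correct set. Then (4) gives $1-p\le e^\epsilon p+\delta$. So on one of the neighbors, the error is at least $1-\cos\alpha$ with probability at least $(1-\delta)/(1+e^\epsilon)$.

(a) Take $k$ copies each of $e_1$ and $-e_1$, one record $x_\pm=(1,\pm1)^\top/\sqrt2$, and zero vectors for the rest. With $c=1-1/n$, the two covariance matrices satisfy

$$nA_\pm=2k\,e_1e_1^\top+c\,x_\pm x_\pm^\top.$$

The eigenvalues of $nA_\pm$ have sum $2k+c\le n$ and difference $G=\sqrt{4k^2+c^2}$. Hence $G/(2n)\le\gamma\le G/n$. The optimal eigenvectors are $(\cos\alpha,\pm\sin\alpha)^\top$, where $0<\alpha\le\pi/4$ and $\sin2\alpha=c/G\ge1/(4n\gamma)$. Therefore

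$$1-\cos\alpha\ge\tfrac18\sin^22\alpha\ge\frac1{128n^2\gamma^2}.$$

(b) Scale $\mathcal E_n$ by a small $t>0$. This changes neither the eigenvalues nor the eigenvectors of its pair. Form a neighbor by choosing a record with $b=e_1/4$ and changing its first coordinate to $1/2$.

The new between-class covariance is $a'a'^\top$, where $a'$ is half the difference of the class means, so $a_2'=t/4$. The new within-class covariance $B'$ is still diagonal, because the second coordinate of the changed record equals that of its class mean. Also $B'_{22}=t^2/8$, and $B'_{11}$ has a positive limit as $t\to0$.

The new eigenvalues are $0$ and $a'^\top B'^{-1}a'\ge1/2$, so both datasets have gap at least $1/3$. The new optimal eigenvector is $B'^{-1}a'=(a_1'/B'_{11},\,2/t)^\top$, whose direction tends to $e_2$. For small $t$, its line meets that of $(4,1)^\top$ at an angle greater than $\pi/3$. We may thus take $\alpha=\pi/6$, and $1-\cos(\pi/6)>1/8$. ∎
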